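\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\crf}{\mathsf{cr}}

\begin{document}

\title[On the power of individual graph neural networks]{On the power of individual graph neural networks: all weights, almost all weights, or none}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we ask whether a given Graph Neural Network (GNN), iterated with its weights fixed, reaches the separation power of color refinement on all graphs. We prove that with the sigmoid or the hyperbolic tangent, \emph{every} GNN with positive weights does, whatever its width, depth and biases. On an unlabelled graph with $n$ vertices it computes the stable coloring within $2^{\mathrm{poly}(n)}$ iterations, and at all iterations outside a set of density zero. Earlier results for these activations required generic weights or Schanuel's conjecture. We also treat signed weights and real labels under explicit conditions, and we show that the perceptron of Khalife and Basu, known to work on trees of depth two, works on all graphs. For a polynomial activation of degree at least two, \emph{almost every} single neuron reaches color refinement. For ReLU, \emph{no} GNN with positive weights does. Our main tool is an analogue of the Lindemann--Weierstrass theorem for the orbits of recurrent networks with arbitrary real weights.
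\end{abstract}

\maketitle

\section{Introduction}

A Graph Neural Network (GNN) keeps a vector at each vertex of a graph, and repeatedly updates it from the vectors at the neighbors. Its \emph{separation power}, that is, its ability to give different vectors to different vertices, is at most that of the color refinement algorithm \cite{morris,xu}. The first GNNs shown to attain this bound grow with the input graph, and Grohe \cite{grohe} asked whether a GNN of bounded size can attain it on all graphs. We refer to \cite{survey} for a recent survey.

The answer depends on the activation function. After a lower bound for ReLU in \cite{aamand}, Khalife and Basu \cite{kb} proved that a bounded GNN with a piecewise polynomial activation, run for a prescribed number of iterations, confuses two trees of depth two. Using the Lindemann--Weierstrass theorem, they also proved that the perceptron $\sigma(x+y)$ separates all such trees when $\sigma$ is the sigmoid or one of four related functions. Both results leave open what the network does when it keeps running. The trees in the first depend on the number of iterations. The proof of the second stops at depth two, because the later exponents are no longer algebraic.

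Three kinds of positive results are known on general graphs. For analytic activations that are not polynomials, almost all weights simulate color refinement round for round \cite{amir,bravo}. These theorems do not apply to any specified choice of weights. Kojelis and Lutz \cite{kl} obtain a round for round simulation by one neuron, for a wide range of positive rational weights, assuming Schanuel's conjecture. Rosenbluth and Grohe \cite{rg} construct a recurrent ReLU GNN with rational weights that matches color refinement; it emulates a Turing machine and receives the order of the graph as an input. None of these results gives an unconditional guarantee for a sigmoid GNN whose weights are handed to us.

In this article we prove such a guarantee, and we find that the activation function governs how many weights succeed. With the sigmoid or the hyperbolic tangent, every GNN with positive weights matches color refinement, after a number of iterations that is bounded independently of the weights (Theorem \ref{thm:all}). The perceptron of \cite{kb} matches color refinement for each of its five activations (Theorem \ref{thm:perceptron}). Signed weights and real vertex labels are covered under explicit arithmetic conditions (Theorem \ref{thm:signed}). With a polynomial activation of degree at least two, almost every single neuron matches color refinement, although some with positive weights may fail (Theorem \ref{thm:poly}). Hence the trees in the lower bound of \cite{kb} cannot in general be chosen independently of the number of iterations. With ReLU, every GNN with positive weights confuses some pair of vertices forever (Theorem \ref{thm:relu}).

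As in \cite{kb,amir,bravo,kl}, arithmetic is exact. Unlike \cite{amir,bravo,kl}, we allow the GNN more iterations than color refinement. Some delay is unavoidable in a theorem about all positive weights (Remark \ref{rem:needed}), but we do not know whether our exponential bound can be made polynomial.

Section \ref{sec:results} contains the definitions and the theorems, and Section \ref{sec:overview} outlines the arguments. Section \ref{sec:lw} develops the main tool, which is applied in Sections \ref{sec:sigmoid} and \ref{sec:bound}. Section \ref{sec:poly} treats polynomial activations, and Section \ref{sec:collisions} gives the counterexamples.

\section{Formal statement of results}\label{sec:results}

Graphs are finite, simple and undirected. They are unlabelled, except in Theorem \ref{thm:signed}. We write $V$ for the vertex set, $n=|V|$, $A$ for the adjacency matrix, $N(v)$ for the set of neighbors of $v$, and $\one$ for an all-ones vector. A statement holds for \emph{almost all} $t\in\mathbb N$ if the set of exceptions has density zero.

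\begin{definition}[Color refinement]
Let $\crf^0(v)$ be the label of $v$, which is constant in an unlabelled graph, and let
\[
\crf^{t+1}(v)=\bigl(\crf^t(v),\{\{\crf^t(w):w\in N(v)\}\}\bigr).
\]
The partition induced by $\crf^t$ is the same for all $t\ge n$, and is called the \emph{stable coloring}. It is the coarsest partition that refines the labels and is \emph{equitable}, meaning that two vertices of one class have equally many neighbors in each class.
\end{definition}

\begin{definition}[GNN]
A GNN of dimension $d$ is given by a feedforward network $\mathsf{comb}:\R^{2d}\to\R^d$ with $p\ge1$ layers. The first layer is $(x,y)\mapsto\sigma(Px+Qy+c)$, and layer $j\ge2$ is $z\mapsto\sigma(P_jz+c_j)$. The activation $\sigma$ acts coordinatewise, also in the last layer. The states are
\[
\xi^0(v)=\one,\qquad \xi^{t+1}(v)=\mathsf{comb}\Bigl(\xi^t(v),\sum_{w\in N(v)}\xi^t(w)\Bigr).
\]
The \emph{size} of the GNN is the number of neurons of $\mathsf{comb}$. The GNN is \emph{positive} if all entries of $P,Q,P_2,\dots,P_p$ are positive. The biases are unrestricted.
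\end{definition}

\begin{definition}[Matching]
A GNN \emph{matches color refinement} if, for every graph and almost all $t$, each coordinate of $\xi^t$ induces exactly the stable coloring.
\end{definition}

Vertices of different graphs are compared in the disjoint union. We recall two known results.

\begin{theorem}[\cite{morris,xu}]\label{thm:upper}
For every GNN, $\crf^t(u)=\crf^t(v)$ implies $\xi^t(u)=\xi^t(v)$.
\end{theorem}

\begin{theorem}[\cite{kb}]\label{thm:kb}
Given $I\in\mathbb N$ and a GNN of dimension one with a piecewise polynomial activation, there are two non-isomorphic rooted trees of depth two whose roots have equal states for all $t\le I$. If $\sigma\in\{\exp,\mathrm{sigmoid},\cosh,\sinh,\tanh\}$, the perceptron $\mathsf{comb}(x,y)=\sigma(x+y)$ separates the roots of any two such trees at $t=2$.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{thm:all}
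Every positive GNN with activation $\mathrm{sigmoid}$ or $\tanh$ matches color refinement. Moreover, there is an absolute constant $C$ such that, if the GNN has size $w$ and the graph has $n$ vertices, then for some $t\le 2^{C(nw)^{10}}$ each coordinate of $\xi^t$ induces the stable coloring.
\end{theorem}

\begin{theorem}\label{thm:perceptron}
For each $\sigma\in\{\exp,\mathrm{sigmoid},\cosh,\sinh,\tanh\}$, the perceptron $\sigma(x+y)$ matches color refinement.
\end{theorem}

\begin{theorem}\label{thm:signed}
Let $\mathsf{comb}(x,y)=\sigma(Px+Qy+c)$, where $\sigma$ is $\mathrm{sigmoid}$ or $\tanh$, $P,Q\in\R^{d\times d}$ and $c\in\R^d$. Suppose that:
\begin{itemize}
\item[(a)] $\det(P+\lambda Q)\ne0$ for every algebraic integer $\lambda$;
\item[(b)] $Q$ has no zero entry, and for each $k\in\mathbb Z$ the matrix $P+kQ$ has no zero entry and no zero row sum;
\item[(c)] the entries of $c$ are nonzero and have distinct absolute values.
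\end{itemize}
Then the GNN matches color refinement on all graphs whose vertices carry arbitrary real labels $\xi^0(v)\in[1,\infty)^d$.
\end{theorem}

For rational weights these conditions are decidable. For a rational neuron $\sigma(ax+by+c)$, they say that $b\neq0$, $c\ne0$ and $a/b\notin\mathbb Z$. The two remaining theorems concern the activations in the first half of Theorem \ref{thm:kb}.

\begin{theorem}\label{thm:poly}
Let $\sigma$ be a real polynomial of degree at least two. For all $(a,b,c)\in\R^3$ outside a set of measure zero, the neuron $\sigma(ax+by+c)$ matches color refinement. The neuron $(x+y)^2$ does not.
\end{theorem}

\begin{theorem}\label{thm:relu}
Suppose that $\sigma$ is affine with positive slope on some half-line $[z_0,\infty)$, as ReLU is. For every positive GNN with activation $\sigma$, there is a graph with vertices $u,v$ such that $\crf^2(u)\ne\crf^2(v)$ and $\xi^t(u)=\xi^t(v)$ for all $t$.
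\end{theorem}

\section{Overview of the proofs}\label{sec:overview}

A GNN loses information when two different multisets of states have the same sum. For the sigmoid, this is a linear relation between iterated exponentials. We do not try to exclude such a relation at any one iteration. We show that it cannot occur often.

By o-minimality, an orbit that satisfies a relation often can be replaced by an analytic family of orbits that satisfies the relation at infinitely many layers (Lemma \ref{lem:orbit}). The neurons are then functions instead of numbers, and for functions the analogue of Schanuel's conjecture is a theorem of Ax. We deduce from it that a network with $N$ inputs has unexpected relations in at most $N$ layers, however deep it is (Lemma \ref{lem:regular}). Together these give Theorem \ref{thm:lw}.

For the sigmoid, the only linear relations left say that a neuron is constant, that two neurons are equal, or that two neurons have opposite inputs. Positive weights make every neuron strictly decreasing in time, so only equalities survive. An argument with tree homomorphism counts then recovers the stable coloring (Lemma \ref{lem:trees}). For the bound on the number of iterations, we show that different bad stretches of the orbit start in different connected components of certain explicit sets, and we count these components.

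For polynomial activations we view the neighbor weight $b$ as a perturbation. At $b=0$ the vertices evolve independently, and the invariant varieties of such a system were classified by Medvedev and Scanlon. A lasting collision yields an invariant variety that corresponds to a partition of $V$. Since this variety persists for $b\ne0$, the partition must be equitable. Finally, Theorem \ref{thm:relu} uses graphs on which an affine GNN sees only degrees (Figure \ref{fig:graph}).

\begin{figure}[h]
\centering
\begin{tikzpicture}[every node/.style={rectangle,rounded corners=3pt,fill=blue!20,inner sep=3pt}]
\node (r) at (0,2) {$+1$};
\foreach \i/\x in {1/-1.3,2/0,3/1.3}{
  \node (m\i) at (\x,1) {$0$};
  \node (l\i) at (\x,0) {$-1$};
  \draw (r)--(m\i)--(l\i);}
\node (a) at (4,0.3) {$0$};
\node (b) at (5.6,0.3) {$0$};
\node (c) at (4.8,1.6) {$0$};
\draw (a)--(b)--(c)--(a);
\end{tikzpicture}
\caption{The graph $G_k$ of Section \ref{sec:collisions} for $k=2$, with the values of $\deg-k$.}
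\label{fig:graph}
\end{figure}

\section{A Lindemann--Weierstrass theorem along orbits}\label{sec:lw}

In this section $\sigma(z)=R(e^z)$, where $R$ is a real rational function without poles in $(0,\infty)$. The five activations of Theorem \ref{thm:perceptron} have this form. A \emph{network} is a sequence of real matrices $W_\tau$ and vectors $b_\tau$, for $\tau\ge1$. On an input $x^0\in\R^{N_0}$ it computes
\[
s^\tau=W_\tau x^{\tau-1}+b_\tau\in\R^{N_\tau},\qquad x^\tau=\sigma(s^\tau).
\]
It has \emph{period} $p$ if $(W_\tau,b_\tau)$ depends only on $\tau$ modulo $p$. A GNN on a fixed graph is such a network, with $W_1=I\otimes P+A\otimes Q$, $W_j=I\otimes P_j$ and $x^{tp}=\xi^t$. By an \emph{exponential polynomial} on $\R^N$ we mean a real polynomial in $e^{z_1},\dots,e^{z_N}$.

The Lindemann--Weierstrass theorem says that algebraic relations between exponentials of algebraic numbers come from linear relations between the exponents. The following is its counterpart along an orbit.

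\begin{theorem}\label{thm:lw}
Consider any network of period $p$ and any input. There are a multiple $q$ of $p$ and affine subspaces $\Lambda_\tau\subseteq\R^{N_\tau}$, depending only on $\tau$ modulo $q$, such that:
\begin{itemize}
\item[(i)] $s^\tau\in\Lambda_\tau$ for all large $\tau$;
\item[(ii)] if an exponential polynomial $f$ does not vanish identically on $\Lambda_\tau$, then $f(s^{\tau+mq})\ne0$ for almost all $m$.
\end{itemize}
\end{theorem}

We use two known theorems. \emph{Definable} means first-order definable, with real parameters, in $(\R,+,\cdot,<,\exp)$.

\begin{theorem}[{Ax \cite[Theorem 3]{ax}}]\label{thm:ax}
Let $\Delta$ be a set of derivations of a field $K$ of characteristic zero, with common kernel $K_0$. Let $g_1,\dots,g_r\in K$ be $\Q$-linearly independent modulo $K_0$, and let $y_1,\dots,y_r\in K^\times$ satisfy $\partial y_i=y_i\,\partial g_i$ for all $\partial\in\Delta$. Then
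\[
\operatorname{trdeg}_{K_0}K_0(g,y)\ge r+\operatorname{rank}(\partial g_i)_{\partial\in\Delta,\,i\le r}.
\]
\end{theorem}

\begin{theorem}[\cite{wilkie,ddm94}]\label{thm:cells}
Every definable subset of $\R^N$ is a finite union of \emph{cells}. These are definable analytic submanifolds, each analytically diffeomorphic to some $\R^k$, $k\ge0$.
\end{theorem}

Regard $s^\tau$ as a function of the input. We call layer $\tau$ \emph{regular} on a cell $Y\subseteq\R^{N_0}$ if $s^\tau(Y)$ lies in an affine subspace $\Lambda$ such that every exponential polynomial vanishing on $s^\tau(Y)$ vanishes on $\Lambda$.

\begin{lemma}\label{lem:regular}
For every network and every cell $Y\subseteq\R^{N_0}$, at most $N_0$ layers are not regular on $Y$.
\end{lemma}

\begin{proof}
Let $K$ be the fraction field of the ring of analytic functions on $Y$, and let $\dd:K\to\Omega$ be the universal derivation over $\R$. Elements of $K$ are algebraically independent over $\R$ exactly when their differentials are $K$-linearly independent. The derivations of $K$ over $\R$ correspond to the $K$-linear forms on $\Omega$.

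Let $E_\tau\subseteq K/\R$ be the $\Q$-span of the coordinates of $s^\tau$ modulo constants, and let $E=\sum_\tau E_\tau$. Put $U=K\otimes_\Q E$ and $U_\tau=K\otimes_\Q E_\tau\subseteq U$. The maps $g\mapsto\dd g$ and $g\mapsto e^{-g}\,\dd(e^g)$ are $\Q$-linear on $E$. Extend them to $K$-linear maps $D,\Theta:U\to\Omega$, respectively. Since $\dd\sigma(g)=R'(e^g)e^g\,\Theta g$, we have
\begin{equation}\label{eq:shift}
D(U_\tau)\subseteq\Theta(U_{\tau-1})\quad(\tau\ge2),\qquad \dim_K D(U_1)\le N_0.
\end{equation}

\emph{Step 1: $\Theta-D$ is injective.} Let $g_1,\dots,g_r$ represent $\Q$-independent elements of $E$, and let $y_i=e^{g_i}$. Let $\rho$ be the dimension of the span of the forms $(\Theta-D)g_i$, and let $\Delta$ consist of the derivations over $\R$ that annihilate them. The partial derivatives on $Y\cong\R^k$ belong to $\Delta$, so the common kernel of $\Delta$ is $\R$. The $\dd g_i$ and $\dd y_i$ span a space of dimension $\delta=\operatorname{trdeg}_\R\R(g,y)$. The restrictions to it of the members of $\Delta$ form a space of dimension $\delta-\rho$, and each restriction is determined by its values on the $\dd g_i$. Theorem \ref{thm:ax} therefore gives $\delta\ge r+\delta-\rho$. Hence $\rho=r$.

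\emph{Step 2: $\Theta$ is injective on $U_\tau$ for all but at most $N_0$ values of $\tau$.} Suppose $0\ne u_\tau\in U_\tau$ and $\Theta u_\tau=0$. By \eqref{eq:shift} we can choose $u_j\in U_j$, for $j=\tau-1,\dots,1$, with $\Theta u_j=Du_{j+1}$. The polynomial $w_\tau(\lambda)=\sum_{j=1}^\tau\lambda^{j-1}u_j$ has degree exactly $\tau-1$, and the sum telescopes to
\[
(\lambda\Theta-D)\,w_\tau(\lambda)=-Du_1\in D(U_1).
\]
Suppose this happens for $N_0+1$ values of $\tau$. Then a nontrivial $K$-linear combination $w$ of the $w_\tau$ satisfies $(\lambda\Theta-D)w(\lambda)=0$. The degrees of the $w_\tau$ are distinct, so $w\ne0$. Divide $w$ by the largest possible power of $\lambda-1$ and set $\lambda=1$. We obtain a nonzero vector in the kernel of $\Theta-D$, contrary to Step 1.

\emph{Step 3: if $\Theta$ is injective on $U_\tau$, then layer $\tau$ is regular.} Write $s^\tau=\beta+Bg$, where $\beta$ is a constant vector, $B$ is an integer matrix, and $g=(g_1,\dots,g_r)$ represents a basis of $E_\tau$. The forms $\Theta g_i$ are independent, so the $e^{g_i}$ are algebraically independent. Let $\Lambda=\beta+B\R^r$. For an exponential polynomial $f$, the function $f(\beta+B\zeta)$ is a Laurent polynomial in $e^{\zeta_1},\dots,e^{\zeta_r}$. If it vanishes at $\zeta=g$, it is zero.
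\end{proof}

Let $\mathcal A$ be the ring of definable analytic functions on $\R^N$. The next lemma combines the chain condition for their zero sets \cite{ddm96} with the weak dynamical Mordell--Lang theorem for Noetherian spaces \cite{bgt}. We include a proof.

\begin{lemma}\label{lem:orbit}
Let $F:\R^N\to\R^N$ have coordinates in $\mathcal A$, and let $x\in\R^N$. There are a cell $Y$ and integers $t_0\ge0$, $q\ge1$ with the following property. If $f\in\mathcal A$ vanishes on $Y$, then $f(F^{t_0+mq}(x))=0$ for all $m\ge0$. Otherwise $f(F^{t_0+mq}(x))\ne0$ for almost all $m$.
\end{lemma}

\begin{proof}
On any cell, a family in $\mathcal A$ has the same common zeros as some finite subfamily. Indeed, if one member is not identically zero on the cell, its zeros there form finitely many cells of smaller dimension, and we use induction. Hence the zero sets of functions in $\mathcal A$ satisfy the descending chain condition. They are closed under finite intersections, by taking sums of squares, and under $F^{-1}$.

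Choose a minimal zero set $Z$ for which $S=\{t:F^t(x)\in Z\}$ has positive upper density. For some $q\ge1$, the set $\{t\in S:t+q\in S\}$ has positive upper density; otherwise $S$ would have upper density at most $1/k$ for every $k$. Minimality gives $Z\cap F^{-q}(Z)=Z$. Thus for $t_0\in S$ all points $F^{t_0+mq}(x)$ lie in $Z$, while each zero set properly contained in $Z$ is visited with density zero.

Decompose $Z$ into cells. It remains to find among them a cell $Y$ such that every $f\in\mathcal A$ vanishing on $Y$ vanishes on $Z$. If there were none, $Z$ would be a finite union of smaller zero sets, and $S$ would have density zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lw}]
Apply Lemma \ref{lem:orbit} to $x^0$ and to the map $F$ computed by the first $p$ layers. We get $Y$, $t_0$ and $q_0$, and we put $q=pq_0$. Fix a residue $\tau$ modulo $q$. By Lemma \ref{lem:regular}, some layer $j$ with $pt_0+j\equiv\tau\pmod q$ is regular on $Y$. Let $\Lambda_\tau$ be the corresponding affine subspace. We have
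\[
s^{pt_0+j+mq}(x^0)=s^j\bigl(F^{t_0+mq_0}(x^0)\bigr).
\]
If an affine form $\ell$ vanishes on $\Lambda_\tau$, then $\ell\circ s^j\in\mathcal A$ vanishes on $Y$, which gives (i). If $f$ is as in (ii), then $f\circ s^j\in\mathcal A$ does not vanish identically on $Y$ by regularity, which gives (ii).
\end{proof}

\section{Sigmoid, hyperbolic and exponential activations}\label{sec:sigmoid}

Fix a GNN and a graph, and apply Theorem \ref{thm:lw}. Let $H_\tau$ be the affine hull of $\sigma(\Lambda_\tau)$, and let $H_0=H_q$. An affine form in $\sigma(z)$ becomes an exponential polynomial after clearing denominators. Therefore:
\begin{itemize}
\item[(H1)] $x^\tau\in H_\tau$ for all large $\tau$;
\item[(H2)] an affine form that is not identically zero on $H_\tau$ is nonzero at $x^{\tau+mq}$ for almost all $m$.
\end{itemize}
We index the neurons of a layer by $\alpha,\beta,\gamma$. A \emph{partition subspace} is a subspace defined by equations $x_\alpha=x_\beta$. The next lemma is the independence property of Sussmann \cite{sussmann}.

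\begin{lemma}\label{lem:indep}
Let $\sigma$ be $\mathrm{sigmoid}$ or $\tanh$, and let $\Lambda$ be an affine subspace. The affine hull of $\sigma(\Lambda)$ is defined by equations of the types
\[
\text{\rm(E1)}\ \ x_\alpha=x_\beta,\qquad
\text{\rm(E2)}\ \ x_\alpha=\text{\rm constant},\qquad
\text{\rm(E3)}\ \ x_\alpha+x_\beta=2\sigma(0).
\]
\end{lemma}

\begin{proof}
These equations express that $z_\alpha=z_\beta$, that $z_\alpha$ is constant, or that $z_\alpha=-z_\beta$ on $\Lambda$. Since $2\,\mathrm{sigmoid}(z)=1+\tanh(z/2)$, it suffices to show that $1$ and the $\tanh\ell_j$ are linearly independent when the $\ell_j$ are nonconstant affine functions, distinct up to sign. After restricting to a generic line and changing signs, $\ell_j=a_jz+b_j$ with $a_j>0$ and the pairs $(a_j,b_j)$ distinct. In a nontrivial relation, take a term with the largest $a_j$. Its complex pole $(-b_j+i\pi/2)/a_j$ is a pole of no other term, a contradiction.
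\end{proof}

Let $\mathcal F_\tau$ be the space of vectors that are constant on the level sets of $x^\tau$. It contains $\one$ and is closed under coordinatewise products. Call layer $\tau$ \emph{faithful} if $W_\tau\mathcal F_{\tau-1}\subseteq\mathcal F_\tau$.

\begin{lemma}\label{lem:faithful}
Suppose that every $H_\tau$ is a partition subspace, and that $\sigma$ is injective on the set of values $s^\tau_\alpha$. Then almost all layers are faithful.
\end{lemma}

\begin{proof}
Each difference $s^\tau_\alpha-s^\tau_\beta$ is an affine form in $x^{\tau-1}$, and only finitely many forms occur. For almost all $\tau$, (H1) gives $\mathcal F_{\tau-1}\subseteq H_{\tau-1}$, and (H2) shows that each of these forms that vanishes at $x^{\tau-1}$ vanishes on $H_{\tau-1}$. So does its linear part, as $0\in H_{\tau-1}$. Thus $x^\tau_\alpha=x^\tau_\beta$ implies $(W_\tau h)_\alpha=(W_\tau h)_\beta$ for all $h\in\mathcal F_{\tau-1}$.
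\end{proof}

The proof of the next lemma uses the description of color refinement by tree homomorphism counts, due to Dvo\v{r}\'ak \cite{dvorak}.

\begin{lemma}\label{lem:trees}
If the GNN is positive and all layers of iterations $t-n+1,\dots,t$ are faithful, then each coordinate of $\xi^t$ induces the stable coloring.
\end{lemma}

\begin{proof}
The product $\Pi=W_p\cdots W_1$ equals $I\otimes P'+A\otimes Q'$, where $Q'$ has positive entries. The algebras $\mathcal G_j=\mathcal F_{(t-n+j)p}$ satisfy $\Pi\mathcal G_{j-1}\subseteq\mathcal G_j$ for $1\le j\le n$. For a rooted tree $T$ whose root has subtrees $T_1,\dots,T_r$, define by coordinatewise products
\[
\hom_T=\prod_{i=1}^r A\hom_{T_i}\in\R^V,\qquad h_T=\prod_{i=1}^r\Pi\, h_{T_i}\in\R^V\otimes\R^d,
\]
where empty products are $\one$. By induction on $j$, we have $h_T\in\mathcal G_j$ if $T$ has depth at most $j$. Now expand each factor $\Pi$. Choosing $I\otimes P'$ on an edge of $T$ contracts that edge, so
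\[
h_T=\hom_T\otimes\, y_T+\sum_{T'}\hom_{T'}\otimes\, y_{T,T'},
\]
where $T'$ runs over proper contractions of $T$, and $y_T=\prod_iQ'y_{T_i}$ has positive entries.

Suppose $\xi^t(u)_i=\xi^t(v)_i$. Then $h_T(u,i)=h_T(v,i)$ for all $T$ of depth at most $n$. By induction on the number of edges, $\hom_T(u)=\hom_T(v)$ for these $T$. The span $\mathcal H_j$ of the $\hom_T$ of depth at most $j$ is an algebra containing $\one$, $\mathcal H_{j-1}$ and $A\mathcal H_{j-1}$. By induction and polynomial interpolation, it contains the indicator of each class of $\crf^j$. Hence $\crf^n(u)=\crf^n(v)$. The converse follows from Theorem \ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}, first assertion]
The values of $\sigma$ are less than $1$, so $x^p<x^0$ in every coordinate. The function $\sigma$ is strictly increasing, and each $W_\tau$ is nonnegative with no zero row. By induction,
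\begin{equation}\label{eq:monotone}
s^{\tau+p}_\alpha<s^\tau_\alpha\qquad\text{for all $\tau\ge1$ and all $\alpha$.}
\end{equation}
By (H1), no equation of type (E2) or (E3) holds on $H_\tau$. So $H_\tau$ is a partition subspace by Lemma \ref{lem:indep}. By Lemma \ref{lem:faithful}, the hypothesis of Lemma \ref{lem:trees} holds for almost all $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perceptron}]
It remains to treat $\exp$, $\cosh$ and $\sinh$, which have the form $\mu e^z+\nu e^{-z}$ with $\mu\ne0$. They increase strictly on $[1,\infty)$ and satisfy $\sigma(1)>1$. Hence every $s^\tau_\alpha$ is at least $1$ and increases strictly with $\tau$. Let $\ell_\alpha$ be the linear part of the coordinate $z_\alpha$ on $\Lambda_\tau$. By Theorem \ref{thm:lw}(i), $\ell_\alpha+\ell_\beta\ne0$ for all $\alpha,\beta$, and in particular $\ell_\alpha\ne0$. Exponentials of distinct linear forms are linearly independent. So a linear form that is constant on $H_\tau$ is zero there.

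Suppose $\ell_\alpha=\ell_\beta$, so that $z_\alpha-z_\beta$ is a constant $\kappa$ on $\Lambda_\tau$. There is no bias, so $s^\tau_\alpha-s^\tau_\beta$ is a linear form in $x^{\tau-1}$. By (H2) it equals $\kappa$ on $H_{\tau-1}$, whence $\kappa=0$. Thus distinct coordinate functions on $\Lambda_\tau$ have $\ell_\alpha\ne\pm\ell_\beta$, and their images under $\sigma$ are linearly independent together with $1$. Hence $H_\tau$ is a partition subspace, and Lemmas \ref{lem:faithful} and \ref{lem:trees} apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signed}]
Let $L(x)=(I\otimes P+A\otimes Q)x+\one\otimes c$. The determinant of its linear part is the product of $\det(P+\lambda Q)$ over the eigenvalues $\lambda$ of $A$. So $L$ is bijective by (a). By Lemma \ref{lem:indep}, $H^*_\tau=\{z:\sigma(z)\in H_\tau\}$ is an affine subspace of the same dimension as $H_\tau$. By (H1) and (H2), $L(H_\tau)\subseteq H^*_{\tau+1}$. The dimensions are periodic in $\tau$, so equality holds. Hence $x^{\tau+1}\in H_{\tau+1}$ implies $x^\tau\in H_\tau$, and we conclude that $x^0\in H_0$. All entries of $x^0$ are at least $1$, which is incompatible with (E2) and (E3). So $H_0$ is a partition subspace.

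If $H_\tau$ is a partition subspace, then $H^*_{\tau+1}$ contains $L(0)$ and $L(\one)$. By the row sum condition, these points differ in every coordinate, which excludes (E2) on $H_{\tau+1}$. By (c), the point $L(0)$ excludes (E3), and allows (E1) only between neurons $(u,i)$ and $(v,i)$ with the same $i$. By induction and periodicity, each $H_\tau$ is therefore given by partitions $\pi_{\tau,1},\dots,\pi_{\tau,d}$ of $V$, one for each coordinate.

Let $u,v$ lie in one class of $\pi_{\tau+1,i}$, and let $S$ be a class of $\pi_{\tau,j}$. Applying $L$ to the indicator of $S\times\{j\}$ gives
\[
P_{ij}\bigl(\one_S(u)-\one_S(v)\bigr)+Q_{ij}\bigl(|N(u)\cap S|-|N(v)\cap S|\bigr)=0.
\]
By (b), both differences vanish. The first shows that $\pi_{\tau+1,i}$ refines $\pi_{\tau,j}$ for all $i,j$, so by periodicity all these partitions coincide. The second shows that this common partition $\pi$ is equitable. It refines the labels, because $x^0\in H_0$. By (H2), for almost all $t$ the equality $\xi^t(u)_i=\xi^t(v)_i$ holds only within classes of $\pi$, hence only within stable color classes. Theorem \ref{thm:upper} gives the converse.
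\end{proof}

\section{Bounding the number of iterations}\label{sec:bound}

We need a special case of Khovanskii's bound, which was applied to the VC dimension of sigmoid networks in \cite{km}.

\begin{theorem}[\cite{khovanskii}; see also \cite{gv}]\label{thm:khov}
The zero set in $\R^M$ of a real polynomial of degree at most $6$ in $z_1,\dots,z_M,e^{z_1},\dots,e^{z_M}$ has at most $2^{O(M^2)}$ connected components, with an absolute implied constant.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:all}, second assertion]
Assume $n\ge2$ and let $m=nw$. Cut the run into \emph{blocks} of $2n$ iterations, and group them into \emph{windows} of $nm+1$ blocks. A window has $J=O(m^3)$ iterations. Call it \emph{bad} if the second half of each of its blocks contains an unfaithful layer. By Lemma \ref{lem:trees}, it suffices to show that there are at most $2^{O(m^{10})}$ bad windows.

The \emph{pattern} of $y\in\R^{nd}$ is the list of the equations $s^\tau_\alpha=\pm s^\tau_\beta$, with $1\le\tau\le Jp$, that hold on input $y$. The pattern of a window is that of its starting state. There are at most $2^{2Jm^2}$ patterns. By \eqref{eq:monotone}, for each pair of neurons in a layer of the period, $s_\alpha=-s_\beta$ holds in at most one iteration. We discard the at most $m^2$ windows in which such an equation holds. Fix the pattern of a remaining bad window, and let $X$ be the definable set of all inputs with this pattern. In each layer, the level sets are the same at all points of $X$.

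\emph{Claim: for some vertex $v$, the state of $v$ after $J$ iterations is constant on each connected component of $X$.}

Choose an unfaithful layer $\tau$ in the second half of each block. It has neurons $\alpha,\beta$ with $s^\tau_\alpha=s^\tau_\beta$ on $X$, and there is a level set $S$ of $x^{\tau-1}$ with
\begin{equation}\label{eq:witness}
\sum_{\gamma\in S}\bigl((W_\tau)_{\alpha\gamma}-(W_\tau)_{\beta\gamma}\bigr)\ne0.
\end{equation}
Mark a vertex that carries a neuron of $S$. Some vertex $v$ is marked in at least $m+1$ blocks. Let $Y\subseteq X$ be a cell. By Lemma \ref{lem:regular}, in one of these blocks all layers are regular on $Y$. For a layer $j$ of that block, Lemma \ref{lem:indep} shows that the affine hull of $x^j(Y)$ is defined by equations (E1) and (E2), since the pattern excludes (E3). Consequently:
\begin{itemize}
\item[($*$)] if $\sum_\gamma a_\gamma x^j_\gamma$ is constant on $Y$, and the $a_\gamma$ have a nonzero sum over some level set, then the neurons of that level set are constant on $Y$.
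\end{itemize}
By \eqref{eq:witness} and ($*$), a neuron of $v$ in layer $\tau-1$ is constant on $Y$. The weights are nonnegative, so ($*$) also shows that, within the block, all neurons feeding a constant neuron are constant. At least $n-1$ full iterations lie between the end of the first iteration of the block and layer $\tau-1$. By positivity, all states in the connected component of $v$ are constant on $Y$ after that first iteration. So are all later states of $v$. The final state of $v$ is thus a continuous function on $X$ with finitely many values, which proves the claim.

By \eqref{eq:monotone}, different windows end with different states of $v$. Hence the windows with our pattern start in different components of $X$. To count these, introduce a variable for each input coordinate, each $s^\tau_\alpha$ and each $x^\tau_\alpha$. Replace each inequation $g\ne0$ of the pattern by $gz=1$, with a new variable $z$. The activation is expressed by $x(1+e^s)=e^s$ or by $x(e^{2s}+1)=e^{2s}-1$. Summing the squares of all equations exhibits $X$ as a projection of a set as in Theorem \ref{thm:khov}, with $M=O(Jm^2)=O(m^5)$. So $X$ has at most $2^{O(m^{10})}$ components. Summing over the patterns completes the proof.
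\end{proof}

\section{Polynomial activations}\label{sec:poly}

We rely on the following two results.

\begin{theorem}[Medvedev--Scanlon \cite{ms}; see \cite{gn} for this form]\label{thm:ms}
Let $f\in\C[x]$ have degree at least two, and suppose it is not linearly conjugate to a power $x^k$ or to plus or minus a Chebyshev polynomial. Every irreducible subvariety of $\C^n$ that is periodic under $(f,\dots,f)$ is defined by equations of the types $x_i=\text{\rm constant}$ and $x_j=g(x_i)$, with $g$ a polynomial.
\end{theorem}

\begin{theorem}[Seidenberg \cite{seidenberg}]\label{thm:seidenberg}
A derivation of a Noetherian $\Q$-algebra that preserves an ideal also preserves the minimal primes over that ideal.
\end{theorem}

\begin{lemma}\label{lem:poly}
Let $\sigma$ be a real polynomial of degree at least two, and consider the neuron $\sigma(ax+by+c)$. Suppose $\xi^t(u)=\xi^t(v)$ as polynomials in $a,b,c$, for all $t$ in a progression $t_0+q\mathbb N$ with $q\ge1$. Then $u$ and $v$ have the same stable color.
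\end{lemma}

\begin{proof}
\emph{Step 1: choice of $a$ and $c$.} Choose $s\in\R$ with $\sigma'(s)\ne0$ and $\omega:=\sigma(s)\ne1$. Let $a\ne0$ be small and let $c=s-a\omega$. The polynomial $f(x)=\sigma(ax+c)$ fixes $\omega$, with derivative $\lambda=a\sigma'(s)$ there. Put
\[
\mu=\sigma'(s),\qquad \nu=\frac{a\,\omega\,\sigma''(s)}{1-\lambda}.
\]
For small $a$ we have $\mu+\nu\ne0$, and $0<|f'|<1$ on the closed interval with center $\omega$ and endpoint $1$. So the points $f^t(1)$ are pairwise distinct. The polynomials excluded in Theorem \ref{thm:ms} have integer derivatives at their fixed points. Since $0<|\lambda|<1$, that theorem applies to $f$. We keep $b$ as a variable, and write $F(b,x)=(b,\sigma(ax+bAx+c\one))$.

\emph{Step 2: a partition of $V$.} Let $\mathcal I\subseteq\C[b,x]$ be the ideal of all $h$ with $h(b,\xi^t)=0$ in $\C[b]$ for every $t\in t_0+q\mathbb N$. It contains $x_u-x_v$ and is stable under composition with $F^q$. Moreover, $bh\in\mathcal I$ implies $h\in\mathcal I$. Let $\mathcal I_0\subseteq\C[x]$ be its image under $b=0$, with zero set $X\subseteq\C^V$. The set $X$ contains infinitely many points $f^t(1)\one$, hence the line $\C\one$. The finite map $(f^q,\dots,f^q)$ sends $X$ into itself and this line onto itself.

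Among the irreducible components of $X$ that contain $\C\one$, consider those of largest dimension. The map sends each of them onto one of them, so some component $H\supseteq\C\one$ is periodic. The only nontrivial equations in Theorem \ref{thm:ms} that hold on $\C\one$ are $x_j=x_i$. Thus $H$ is a partition subspace, and $u,v$ lie in one of its classes. It remains to prove $AH\subseteq H$, which says that the partition is equitable.

\emph{Step 3: linearization.} Work in $\mathcal O=\C[[b,x-\omega\one]]$, with maximal ideal $\mathfrak m$. Since $\lambda\ne1$, the map $F$ has a formal fixed point $x^*(b)$, and
\[
ax^*+bAx^*+c\one=s\one+\frac{b\,\omega}{1-\lambda}\deg+O(b^2),
\]
where $\deg=A\one$. The Jacobian in $x$ at this point is therefore
\[
J(b)=\lambda I+bB+O(b^2),\qquad B=\mu A+\nu\operatorname{diag}(\deg).
\]
There are unique formal coordinates $z$, equal to $x-x^*(b)$ up to terms of higher degree in $x-x^*(b)$, in which $F$ is $z\mapsto J(b)z$. This is Poincar\'e's linearization: the terms of degree $j\ge2$ are found by inverting an operator over $\C[[b]]$ that reduces to the nonzero scalar $\lambda^j-\lambda$ modulo $b$. By uniqueness, modulo $b$ each $z_i$ is one and the same power series applied to $x_i$. So $H$ has the same linear equations in $z$ as in $x$.

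\emph{Step 4: $H$ is invariant under $B$.} Write $J(b)=\lambda\exp(bM(b))$, so that $M(0)=B/\lambda$. Let $\partial=\sum_i(M(b)z)_i\,\partial/\partial z_i$. On $\mathcal O/\mathfrak m^k$, composition with $F^q$ is the product of the diagonalizable operator $h\mapsto h(b,\lambda^qz)$ and the unipotent operator $\exp(qb\partial)$. These commute, so they form its Jordan decomposition. Hence every invariant subspace is invariant under the unipotent factor and under its logarithm $qb\partial$. Ideals of $\mathcal O$ are closed in the $\mathfrak m$-adic topology, so $b\partial$ preserves $\mathcal I\mathcal O$. By flatness of completion, $b$ is not a zero divisor modulo $\mathcal I\mathcal O$. Therefore $\partial$ itself preserves $\mathcal I\mathcal O$.

Setting $b=0$, we see that $\sum_i(Bz)_i\,\partial/\partial z_i$ preserves $\mathcal I_0\C[[z]]$. Since $H$ is a linear component of $X$ through $\omega\one$, its equations generate a minimal prime over this ideal. Theorem \ref{thm:seidenberg} gives $BH\subseteq H$. In particular $(\mu+\nu)\deg=B\one\in H$. As $H$ is closed under products, it is invariant under $\operatorname{diag}(\deg)$. Since $\mu\ne0$, it is invariant under $A$.
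\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}, first assertion]
Over all graphs, vertices and times, there are countably many polynomials $\xi^t(u)-\xi^t(v)$ in $a,b,c$. Take $(a,b,c)$ outside the zero sets of those that are not identically zero. This excludes a set of measure zero. Suppose $\xi^t(u)=\xi^t(v)$ for a set of times of positive upper density. Let $F$ be the update map on $\R^V$, and apply Lemma \ref{lem:orbit} to the functions $(x_u-x_v)\circ F^r$, $0\le r<q$. It shows that the equality holds along an infinite arithmetic progression. By the choice of $(a,b,c)$, it holds there as a polynomial identity. Lemma \ref{lem:poly} and Theorem \ref{thm:upper} finish the proof.
\end{proof}

\section{Permanent collisions}\label{sec:collisions}

For $k\ge2$, define $G_k$ as follows. Take a grid of vertices with $k+1$ rows and $k-1$ columns, and make each row a clique. For each row and each column, add a vertex adjacent to all its members. Finally, add a disjoint clique $K_{k+1}$. The vector $\eta=\deg-k\one$ is $-1$ on the row vertices, $+1$ on the column vertices and $0$ elsewhere. It satisfies
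\begin{equation}\label{eq:eta}
A\one=k\one+\eta,\qquad A\eta=0.
\end{equation}
Let $u$ be a grid vertex and $v$ a vertex of $K_{k+1}$. Only $u$ has a neighbor of degree $k+1$, so $\crf^2(u)\ne\crf^2(v)$.

\begin{proof}[Proof of Theorem \ref{thm:relu}]
All degrees in $G_k$ are at least $k-1$. Choose $k$ so large that, whenever all state coordinates are at least $1$, every neuron of the next iteration has input at least $z_0$ and output at least $1$. Positivity makes this possible. The GNN then acts affinely throughout its run. By \eqref{eq:eta}, each coordinate of $\xi^t$ stays in the span of $\one$ and $\eta$. Hence $\xi^t(u)=\xi^t(v)$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}, second assertion]
For $i\in\{1,5,7\}$, take a set $V_i$ of $1225/i$ vertices and split it into cliques of size $i$. For $i\ne j$, cover $V_i\cup V_j$ by disjoint complete bipartite graphs, each with $j$ vertices in $V_i$ and $i$ vertices in $V_j$. The closed neighborhood of a vertex of $V_i$ then has exactly $i$ vertices in each of the three sets. Add a disjoint $K_{15}$, and give its vertices the index $i=5$.

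We have $\xi^1=9i^2$ at vertices of index $i$. If $\xi^t=\gamma i^2$ everywhere, then $\xi^{t+1}=(75\gamma)^2i^2$ everywhere, because $1^2+5^2+7^2=3\cdot5^2=75$. So $V_5$ and $K_{15}$ are never separated, although $\crf^2$ separates them.
\end{proof}

\begin{remark}\label{rem:needed}
Let $\sigma$ be $\mathrm{sigmoid}$ or $\tanh$. Some condition on the weights is needed in Theorems \ref{thm:all} and \ref{thm:signed}. By \eqref{eq:eta}, the neuron $\sigma(y-kx)$ keeps $\xi^t$ in the span of $\one$ and $\eta$ on $G_k$, so it never separates $u$ from $v$. Extra iterations are needed as well. The positive neuron $\sigma(x+y-k-1)$ gives $\xi^1=\sigma(\eta)$ and $\xi^2(u)=\xi^2(v)$, although by Theorem \ref{thm:all} it separates $u$ from $v$ at almost all later times.
\end{remark}

\end{document}
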